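\documentclass[10pt,letterpaper]{article}
\usepackage[textwidth=5.7in,textheight=9in,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\title{Time-Varying Connectedness: The Statistical Cost of Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A connectedness network can be defined without moments and still need moments to be estimated accurately. We find the minimax exponents for the rank-based networks of Zhu et al.\ (2026) in a vector autoregression of fixed dimension observed at $T$ dates. Coefficients are $\beta$-H\"older in rescaled time, and a moment of order $\delta<2$ is bounded. Innovations are weakly dependent and conditionally symmetric, with a common marginal law, smooth positive conditional densities and unmodeled volatility. Put $\kappa=\beta\delta/(1+\beta\delta)$. The best rate is $T^{-\min\{1/2,\kappa\}}$ for rank scatter and $T^{-\min\{\beta/(2\beta+1),\kappa\}}$ for the multi-horizon table at a given date. The bounds match up to constants when $\beta\ge1$ and $\beta\delta\ne1$, and up to logarithms otherwise. Under Lipschitz drift, uniform root-$T$ estimation of a constant rank scatter is thus possible above the first moment and impossible below it. Below it, the scale estimator of Zhu et al.\ loses a further power of $T$. The lower bounds come from systems in which drifting transmission conceals the law of the innovations that follow large shocks. The upper bounds come from a forecaster that bets on the signs of its own errors.
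\end{abstract}

\section{Introduction}
Connectedness tables divide each market's response among the sources of shocks (Pesaran and Shin, 1998; Diebold and Yilmaz, 2014). Zhu et al.\ (2026) free these tables from the covariance matrix. Their shock input, \emph{rank scatter}, combines median absolute deviations (MADs) with Kendall's rank correlations. They prove consistency in a time-varying vector autoregression whose innovations may be serially dependent and need only an arbitrarily small positive moment. Can this guarantee be strengthened to the usual rates of convergence? If not, how much accuracy do heavy tails cost?

Consider a supervisor who sees a market move unusually on the day after each of several crises elsewhere. One explanation is that crises briefly raise the market's own volatility. Another is that its exposure to the foreign market drifts slightly over the years. Ordinary days say little about the drift, because a tiny change in exposure matters only when it multiplies an enormous shock. Earlier crises say little too, because the exposure has since moved. Yet the two explanations assign different scales to the market's own innovations. Discarding these days does not help: they belong to the distribution that defines the MAD.

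The size of this ambiguity follows from a short calculation. A moment of order $\delta$ permits a shock of size $L$ once every $w=L^\delta$ dates. Between such shocks, a coefficient of smoothness $\beta$ can move by $(w/T)^\beta$. The resulting displacement $L(w/T)^\beta$ is as large as an innovation when
\begin{equation}\label{eq-kappa}
w=T^{\kappa},\qquad \kappa=\frac{\beta\delta}{1+\beta\delta}.
\end{equation}
This suggests that a fraction $T^{-\kappa}$ of the innovations can be hidden. We prove that it can, up to a logarithmic factor when $\beta<1$. We also show that, under the symmetry, smoothness and dependence conditions of Section~\ref{sec-model}, heavy tails impose no larger polynomial cost.

Our direct benchmark is the consistency result of Zhu et al.\ (2026, Proposition EC.5), which gives no rate. Yan et al.\ (2021) obtain limit theory for time-varying impulse responses with more than four moments. For time-varying autoregressive coefficients, the classical minimax rate is $T^{-\beta/(2\beta+1)}$ (Moulines et al., 2005). Self-weighting preserves asymptotic normality of coefficient estimators under infinite variance, both in stationary models (Ling, 2005) and locally (Akashi et al., 2023). These results might suggest that a table built from self-weighted coefficients, medians and ranks is insensitive to tails. The coefficients do keep their rate here. The loss enters through the medians and ranks.

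The closest lower bounds concern variance estimation in nonparametric regression. Wang et al.\ (2008) and Shen et al.\ (2020) let a rough mean function imitate noise, and we borrow that idea. In their models a constant variance has a root-$T$ estimator once $\beta\ge1/4$. For a constant rank scatter, heavy-tailed lags move the threshold to $\beta=1/\delta$, so no finite smoothness suffices for all tails.

Our estimator uses the capital-conservation principle of defensive forecasting (Vovk et al., 2005; see Perdomo and Recht, 2025, for quantiles), in a form close to the bisection scheme of Horstein (1963). Li et al.\ (2026) use signed residuals in batch regression, and Rakhlin and Sridharan (2014) use multiscale covers in online regression. Here the bets are indexed by both lag size and resolution, which accommodates infinite variance and unknown volatility together.

Section~\ref{sec-model} defines the targets and the model. Section~\ref{sec-lower} gives the lower bound. Section~\ref{sec-upper} attains it and compares estimators. The Electronic Companion contains all proofs.

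\section{Rank-based connectedness under drifting dynamics}\label{sec-model}
\subsection{The population targets}
Fix a dimension $K\ge2$ and a lag order $p\ge1$. We observe $Y_{1-p},\ldots,Y_T\in\mathbb R^K$, where
\[
Y_t=\Gamma(t/T)X_t+\varepsilon_t,\qquad X_t=(1,Y_{t-1}',\ldots,Y_{t-p}')'\in\mathbb R^q,\qquad 1\le t\le T.
\]
Here $q=Kp+1$ and $\Gamma=(a,A_1,\ldots,A_p)$. At a rescaled date $v$, propagation is given by $\Phi_0=I$ and $\Phi_h(v)=\sum_{\ell\le\min(h,p)}A_\ell(v)\Phi_{h-\ell}(v)$.

The targets are those of Zhu et al.\ (2026). Let $s_i$ be $1.4826$ times the MAD of innovation coordinate $i$, and let $\tau_{ij}$ be Kendall's coefficient. Let $R$ be the correlation matrix nearest to $(\sin(\pi\tau_{ij}/2))$ in Frobenius norm. Rank scatter and the connectedness table are
\[
\Omega=\operatorname{diag}(s_i)\,R\,\operatorname{diag}(s_i),\qquad
\mathbf C_{ij}(v)=\frac{\sum_{h=0}^{H-1}|e_i'\Phi_h(v)\Omega e_j/s_j|^r}{\sum_{k=1}^K\sum_{h=0}^{H-1}|e_i'\Phi_h(v)\Omega e_k/s_k|^r}.
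\]
We fix a horizon $H\ge2$, an evaluation date $u\in(0,1)$ and a power $r\in\{1,2\}$. The choice $r=1$ is rank-amplitude connectedness. Market $i$ is externally dominated when its external share $1-\mathbf C_{ii}$ exceeds one half.

\subsection{The sampling conditions}
Fix $\beta>0$, $0<\delta<2$ and a sufficiently large constant $M$. The class $\mathcal P$ consists of systems adapted to a filtration $(\G_t)$ that satisfy four conditions.
\begin{enumerate}
\item[(A1)] \emph{Drift.} Every entry of $\Gamma$ has $\beta$-H\"older norm at most $M$ on $[0,1]$. The case $\beta=1$ is Lipschitz drift.
\item[(A2)] \emph{Moment.} $\E\|Y_t\|^\delta\le M$ and $\E\|\varepsilon_t\|^\delta\le M$.
\item[(A3)] \emph{Conditional law.} Given $\G_{t-1}$, the vectors $\varepsilon_t$ and $-\varepsilon_t$ have the same law. There are $\G_{t-1}$-measurable scales $\sigma_{it}\ge1$ for which $(\varepsilon_{it}/\sigma_{it})_{i\le K}$ has conditional density between $\exp\{-M(1+\|z\|^2)\}$ and $M$. Its conditional distribution function has continuous first and second partial derivatives bounded by $M$.
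\item[(A4)] \emph{Dependence.} All $\varepsilon_t$ have the same law $P$, and $\sum_{k\ge1}\E\|\mathcal L(\varepsilon_{t+k}\mid\G_t)-P\|_{\rm TV}\le M$ for every $t$.
\end{enumerate}
Condition (A3) covers Gaussian or Student shocks multiplied by any predictable volatilities that are bounded below. The volatilities are unobserved and need not be bounded above. For the causal solution of a uniformly contracting system, the innovation moment in (A2) bounds the moment of $Y_t$.

A rate $r_T$ is \emph{attainable} if some estimator has error $O_p(r_T)$ uniformly over $\mathcal P$. It is a \emph{lower bound} if, for some $c>0$ and all large $T$, every estimator errs by at least $cr_T$ with probability at least $c$ somewhere in $\mathcal P$. Constants $c,C$ depend only on the fixed parameters and may change between lines.

\section{Limits to recovery: drifting transmission and hidden innovations}\label{sec-lower}
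The lower bound compares two priors on $\mathcal P$. They generate nearly the same data but different networks.

\begin{theorem}[Indistinguishable systems with different networks]\label{thm-lower}
Suppose $\beta\delta<1$, and consider either of two cases.
\begin{enumerate}
\item[(a)] $\beta\ge1$ and $\Delta_T=T^{-\kappa}$.
\item[(b)] $\beta>0$ and $\Delta_T=T^{-\kappa}(\log T)^{-3}$.
\end{enumerate}
There are two priors on $\mathcal P$ whose data distributions have total variation distance tending to zero. Rank scatter is nonrandom under each prior, and its two values differ by at least $c\Delta_T$.

If also $\delta<1$, the external share of market 1 is at least $\frac12+c\Delta_T$ at every date under one prior, and at most $\frac12-c\Delta_T$ at every date under the other.

All these systems are uniformly contracting and have stationary ergodic innovations. In case (b), the innovations are one-dependent.
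\end{theorem}

Case (a) is the supervisor's example. One system has constant coefficients and extra volatility for a day after each crisis. The others have drifting coefficients and no extra volatility. Case (b) shows that the exponent does not rely on well-separated crises or on long dependence: one date of memory is enough.

For $\beta\ge1$, these systems satisfy the conditions of the consistency theorem of Zhu et al.\ (2026). The bound therefore applies to every estimator in their setting. When $\delta<1$, the separation holds at all dates, so it also rules out uniform root-$T$ estimation of time-averaged external shares.

\section{Estimation at the minimax rate}\label{sec-upper}
\subsection{Recovering scatter from forecast errors}
\paragraph*{Construction.}
A fixed stock of capital is divided among bettors. Each holds a candidate coefficient path and trades only on dates whose lags have a given size. When its candidate disagrees sufficiently with the published forecast, it bets on the sign of the forecast error. The forecast is chosen to balance the bets, so total capital never changes. No bettor can then earn much, which limits how often the forecast can be far from the truth.

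Each forecast error is next entered twice, once with each sign. This classical symmetrization (Schuster, 1975) cancels the first-order effect of inaccurate forecasts. MADs and Kendall coefficients of the symmetrized errors estimate $\Omega$. A separate self-weighted local polynomial fit estimates $\Gamma(u)$.

\paragraph*{Conditions and guarantee.}
The procedure uses $\beta$ and $M$. It needs neither $\delta$ nor a volatility model. Put
\[
\rho_T=\begin{cases}T^{-\kappa},&\beta\delta<1,\\ T^{-1/2}\log T,&\beta\delta=1,\\ T^{-1/2},&\beta\delta>1.\end{cases}
\]

\begin{theorem}[Attainable accuracy]\label{thm-upper}
Uniformly over $\mathcal P$,
\[
\|\widehat\Omega-\Omega\|=O_p(\rho_T),\qquad
\|\widehat{\mathbf C}(u)-\mathbf C(u)\|=O_p\big(T^{-\min\{\beta/(2\beta+1),\,\kappa\}}\big).
\]
\end{theorem}

\begin{corollary}[Minimax rates]\label{cor-rates}
Both rates in Theorem~\ref{thm-upper} are lower bounds over $\mathcal P$ after division by at most $(\log T)^3$. No division is needed for the table if $\beta\ge1$ or $\delta\ge1/(\beta+1)$. None is needed for rank scatter if $\beta\delta>1$, or if $\beta\delta<1$ and $\beta\ge1$.
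\end{corollary}

There are thus two moment boundaries. Rank scatter loses its parametric exponent below $\delta=1/\beta$. The table loses its nonparametric exponent below $\delta=1/(\beta+1)$. Table~\ref{tbl-regimes} displays the Lipschitz case. At $\beta=1/2$, the scaling of random-walk coefficients, no moment of order below two permits uniform root-$T$ estimation of rank scatter.

\begin{table}[ht]\centering\small
\caption{Moment regimes under Lipschitz drift.}\label{tbl-regimes}
\begin{tabular}{lll}\toprule
Moment order & Rank scatter & Table at date $u$\\\midrule
$0<\delta<1/2$ & $T^{-\delta/(1+\delta)}$ & $T^{-\delta/(1+\delta)}$\\
$1/2\le\delta<1$ & $T^{-\delta/(1+\delta)}$ & $T^{-1/3}$\\
$\delta=1$ & between $T^{-1/2}$ and $T^{-1/2}\log T$ & $T^{-1/3}$\\
$1<\delta<2$ & $T^{-1/2}$ & $T^{-1/3}$\\\bottomrule
\end{tabular}
\par\smallskip\footnotesize\textit{Notes.} Entries are minimax rates over $\mathcal P$ with $\beta=1$, up to constant factors.
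\end{table}

\subsection{Drift and dependence are both needed}
For $\beta>1/2$, removing either feature restores the parametric rate for rank scatter, however heavy the tails.

\begin{proposition}[Root-$T$ recovery in restricted systems]\label{prop-restricted}
For every $\delta\in(0,2)$, the rate $T^{-1/2}$ is attainable for $\Omega$ on each of two subclasses of $\mathcal P$:
\begin{enumerate}
\item[(a)] systems with constant $\Gamma$;
\item[(b)] systems with $\varepsilon_t$ independent of $\G_{t-1}$, provided $\beta>1/2$.
\end{enumerate}
\end{proposition}

\subsection{Local innovation laws and single-fit estimators}
Zhu et al.\ (2026) let the innovation law change over time and estimate it in a trailing window. The following extension gives the relevant comparison.

\begin{proposition}[Drifting innovation laws]\label{prop-local}
Let $\beta\le1$. In (A4), allow $\varepsilon_t$ to have law $P_t$ and replace $P$ by $P_{t+k}$. Suppose the distribution functions of $P_s$ and $P_t$ differ uniformly by at most $M(|s-t|/T)^\beta$. Define the targets using $P_{\lfloor uT\rfloor}$. Then $T^{-\min\{\beta/(2\beta+1),\kappa\}}$ is attainable on this larger class for both rank scatter and the table.
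\end{proposition}

A \emph{single-fit estimator} of $s_1$ uses a window of nonrandom length $m$ ending at $\lfloor uT\rfloor$, and $O(m)$ observations at fixed dates in all. It forms the window's residuals from one data-dependent coefficient vector, deletes at most a fraction $2\sqrt{(\log m)/m}$ of them, and reports the scaled MAD of the rest. The scale estimator of Zhu et al.\ has this form.

\begin{proposition}[The cost of a single fit]\label{prop-single}
Let $\beta=1$ and $\delta<1$. For every choice of window length, $T^{-\delta/(1+2\delta)}(\log T)^{-1/2}$ is a lower bound for single-fit estimators of $s_1$, even on the subclass with iid innovations.
\end{proposition}

Since $\delta/(1+2\delta)<\min\{1/3,\delta/(1+\delta)\}$, Proposition~\ref{prop-local} improves on these estimators by a power of $T$ for every $\delta<1$. At $\delta=1/2$ the exponents are $1/4$ and $1/3$.

\section{Conclusion}
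Medians and ranks remove moments from the definition of a connectedness network. Its innovations must still be separated from transmitted shocks, and drifting coefficients make this difficult after large shocks. Under (A1)--(A4), the product $\beta\delta$ determines the resulting cost.

The results have limits. Logarithmic gaps remain in the cases left open by Corollary~\ref{cor-rates}. The upper bounds use conditional symmetry and smooth densities, so they do not cover the asymmetric innovations that Zhu et al.\ also allow. The forecaster uses infinitely many bettors and is not offered as a practical algorithm. Finally, the least favorable laws change with $T$. They limit uniform guarantees and do not show that any particular empirical estimate is inaccurate.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Akashi, F., K. Fokianos and J. Hirukawa (2023). Inference for non-stationary heavy tailed time series. arXiv:2212.11253v2.

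Diebold, F. X. and K. Yilmaz (2014). On the network topology of variance decompositions. \emph{J. Econometrics} 182, 119--134.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

Horstein, M. (1963). Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory} 9, 136--143.

Kolmogorov, A. N. and V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.

Li, Y., H. Han and K.-S. Jun (2026). Sign betting for misspecified regression. arXiv:2610.20903.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B} 67, 381--393.

Moulines, E., P. Priouret and F. Roueff (2005). On recursive estimation for time varying autoregressive processes. \emph{Ann. Statist.} 33, 2610--2654.

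Perdomo, J. C. and B. Recht (2025). In defense of defensive forecasting. arXiv:2506.11848.

Pesaran, H. H. and Y. Shin (1998). Generalized impulse response analysis in linear multivariate models. \emph{Econom. Lett.} 58, 17--29.

Rakhlin, A. and K. Sridharan (2014). Online nonparametric regression. arXiv:1402.2594.

Schuster, E. F. (1975). Estimating the distribution function of a symmetric distribution. \emph{Biometrika} 62, 631--635.

Shen, Y., C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.

Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. \emph{Proc. AISTATS}.

Wang, L., L. D. Brown, T. T. Cai and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.

Yan, Y., J. Gao and B. Peng (2021). On time-varying VAR models: estimation, testing and impulse response analysis. arXiv:2111.00450.

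Zhu, Y., J. Shao, D. Li, D. Liu and X. Hu (2026). Financial connectedness: heavy tails and response attribution. arXiv:2611.11350.
\par}

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{EC.\arabic{equation}}
\begin{center}\Large\bfseries Electronic Companion\end{center}
Section~\ref{ec-lower} proves Theorem~\ref{thm-lower}. Section~\ref{ec-upper} specifies the estimator and proves Theorem~\ref{thm-upper} and Corollary~\ref{cor-rates}. Section~\ref{ec-more} proves the three propositions. Throughout, $T$ is large, $\phi$ is the standard normal density and $z_0$ is its upper quartile.

\section{Indistinguishable systems}\label{ec-lower}
\subsection{A system with one transmission channel}\label{ec-channel}
Let $Z_t$ be iid $N(0,I_K)$, let $S_t$ be iid fair signs, and let $B_t\in\{0,1\}$ be a stationary crisis indicator with mean $\alpha$. The three sequences are independent. Call $t$ a \emph{post-crisis date} if $B_{t-1}=1$. Set
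\[
\varepsilon_{2t}=Z_{2t}+LB_tS_t,\qquad \varepsilon_{it}=Z_{it}\quad(i\ge3).
\]
On post-crisis dates, $\varepsilon_{1t}$ is a fresh draw from a symmetric density $f$. On other dates it equals $Z_{1t}$. The filtration is generated by the underlying independent variables up to each date. For a function $g$ on $[0,T]$, put
\[
Y_{it}=\varepsilon_{it}\quad(i\ge2),\qquad Y_{1t}=A(t/T)Y_{2,t-1}+\varepsilon_{1t},\qquad A(v)=a_0+g(Tv)/L,
\]
with $Y_{1t}=0$ for $t\le0$. The two hypotheses share $a_0$, $L$ and the law of $(B_t)$. They differ only in $f$ and in the prior on $g$.

\textit{Membership.} In both constructions below, $\alpha L^\delta\le1$ and $A$ is bounded, which gives (A2). The conditional crisis probability is at most $1/2$. The density $f$ and its derivative are bounded, and $f(x)\ge c\,e^{-x^2}$. Given the past, the coordinates are independent and symmetric, so (A3) holds with $\sigma_{it}=1$. The companion matrices are bounded and strictly triangular in a common ordering. They therefore contract in a common weighted norm. Conditions (A1) and (A4) are checked in each construction.

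\textit{Targets.} Each innovation coordinate can change sign separately without changing the joint law. Hence $\Omega=\operatorname{diag}(s_i^2)$. Since $\Phi_1=A(v)e_1e_2'$ and $\Phi_h=0$ for $h\ge2$, the external share of market 1 is
\[
\frac{|A(v)s_2|^r}{s_1^r+|A(v)s_2|^r}.
\]
All scales stay bounded away from zero and infinity, and $s_2$ is common to the hypotheses. We will show that the two values of $s_1$ differ by at least $c\Delta_T$. Choose $a_0$ so that $a_0s_2$ is their midpoint. In both constructions $\sup|g|/L\le T^{-\kappa/\delta+o(1)}$, because $\beta(1-\kappa)=\kappa/\delta$. This is $o(\Delta_T)$ when $\delta<1$, and the statement about external shares follows.

\textit{Reduction.} Reveal $\mathcal D=(B_t,S_t,Z_{2t},\ldots,Z_{Kt})_t$, which has the same law under both hypotheses. The data are a common function of $\mathcal D$ and
\begin{equation}\label{eq-U}
U_t=x_tg(t)+\varepsilon_{1t},\qquad x_t=B_{t-1}S_{t-1}+Z_{2,t-1}/L,\qquad 1\le t\le T.
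\end{equation}
It suffices to show that the two laws of $(\mathcal D,U)$ merge in total variation.

\subsection{Separated crises: proof of Theorem~\ref{thm-lower}(a)}
\textit{Crises.} Put $w=\lceil T^\kappa\rceil$ and $L=(T/w)^\beta$, so that $L^\delta\le T^\kappa\le w$. With $B_t'$ iid Bernoulli$(1/w)$, let
\[
B_t=B_t'\prod_{k=1}^{2w}(1-B_{t-k}').
\]
Crises are more than $2w$ dates apart, and $1/(16w)\le\alpha\le1/w$.

We have $\varepsilon_{t+k}=Z_{t+k}$ unless $B_{t+k}+B_{t+k-1}>0$. Each term of the sum in (A4) is therefore at most $4\alpha$. The terms vanish for $k>2w+1$, so the sum is at most $12$.

\textit{Hypotheses.} Let $V$ and all $V_b$ be independent and uniform on $[0,1]$. Under the first hypothesis, $g=0$ and $f$ is the density of $Z+\cos(2\pi V)$, with $Z$ an independent standard normal. Under the second, $f=\phi$ and
\[
g(t)=\cos\Big\{2\pi\sum_{b\ge-1}V_b\,\chi(t/w-b)\Big\}.
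\]
Here $\chi$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. The $k$th derivative of $v\mapsto g(Tv)/L$ is $O((T/w)^{k-\beta})$ for every fixed $k$. This gives (A1).

\textit{Separation.} A nonzero shift strictly reduces the normal probability of $[-z_0,z_0]$. Thus $\Pr(|\varepsilon_{1t}|\le z_0)=\frac12-c\alpha$ under the first hypothesis. The density is bounded, so the MAD is at least $z_0+c\alpha$. Under the second hypothesis it is $z_0$.

\textit{Indistinguishability.} Between successive post-crisis dates lies a whole interval $[bw,(b+1)w]$. The variable $V_b$ enters the phase with coefficient one at the later date, and with coefficient zero at all earlier post-crisis dates. The variable $V_{-1}$ plays this role for the first date. Hence, given $\mathcal D$, the values of $g$ on post-crisis dates are iid copies of the symmetric variable $\cos(2\pi V)$.

Delete the term $g(t)Z_{2,t-1}/L$ from \eqref{eq-U} under the second hypothesis. The resulting law of $(\mathcal D,U)$ is exactly its law under the first. Given $(g,\mathcal D)$, the deletion is a Gaussian mean shift, with expected Kullback--Leibler divergence at most $T/(2L^2)$. Now $L^2\asymp T^{2\beta/(1+\beta\delta)}$ and $2\beta\ge2>1+\beta\delta$. The divergence tends to zero, and Pinsker's inequality completes the proof.\qed

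\subsection{Independent crises: proof of Theorem~\ref{thm-lower}(b)}
Independent crises sometimes arrive close together, and ordinary dates may reveal that drift is present. We therefore use the same drift prior under both hypotheses. The post-crisis densities differ by a rapid oscillation, as in lower bounds for deconvolution (Fan, 1991).

\textit{Hypotheses.} Put
\[
w=\lceil T^\kappa\log T\rceil,\qquad L=(T/w)^\beta\sqrt{\log T},\qquad \alpha=1/(4w).
\]
Then $L^\delta\le T^\kappa\log T\le w$. Let $B_t$ be iid Bernoulli$(\alpha)$. The innovations are one-dependent, and only the first term in (A4) can be nonzero.

Take a smooth $\zeta\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{b\in\mathbb Z}\zeta(x-b)=1$. With $G_b$ iid standard normal, let
\[
g(t)=\sum_{b=0}^{\lceil T/w\rceil}G_b\,\zeta(t/w-b).
\]
The prior is conditioned on $\max_b|G_b|\le2\sqrt{\log T}$, which gives (A1) as before. This event has probability tending to one, so we drop the conditioning when bounding total variation.

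Let $\omega$ be the smallest number at least $20\log T$ with $\sin(\omega z_0)=1$. The two post-crisis densities are
\[
f_\pm(x)\propto\phi(x)\{1\pm\omega^{-1}\cos(\omega x)\},
\]
with normalizing constants $1\pm\omega^{-1}e^{-\omega^2/2}$.

\textit{Separation.} Two integrations by parts give
\[
\Pr\nolimits_\pm(|\varepsilon_{1t}|\le z_0)=\tfrac12\pm\alpha\omega^{-2}\{2\phi(z_0)+O(\omega^{-1})\}.
\]
The two MADs lie on opposite sides of $z_0$, at distance at least $c\alpha\omega^{-2}\ge c\Delta_T$.

\textit{Clusters.} Join successive post-crisis dates into a cluster when their gap is below $2w$. Gaps are independent, and each is that short with probability at most $1/2$. Put $k=\lceil3\log T\rceil$. Some cluster has more than $k$ dates with probability at most $T2^{-k}\to0$.

With probability tending to one, we also have $\epsilon:=\max_{1\le t\le T}|Z_{2,t-1}|/L\le2(w/T)^\beta$. Then $k\epsilon\to0$ and, since $\delta<2$,
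\[
kw\epsilon^2\le T^{\kappa(1-2/\delta)+o(1)}\to0.
\]
Fix $\mathcal D$ for which both events hold.

\textit{Likelihood.} For each cluster $J$, define
\begin{gather*}
\Lambda(G,U)=\prod_b\phi(G_b)\prod_{t=1}^T\phi\{U_t-x_tg(t)\},\\
\Pi_J^\pm=\prod_{t\in J}\big[1\pm\omega^{-1}\cos\big(\omega\{U_t-x_tg(t)\}\big)\big].
\end{gather*}
The product of $\Lambda$ with any such factors over distinct clusters has total mass $1+O(Te^{-\omega^2/2})$. Up to a normalizing factor of that form, the density of $U$ is $\int\Lambda\prod_J\Pi_J^\pm\,dG$. We pass from $+$ to $-$ one cluster at a time.

\textit{Switching one cluster.} Let $\iota_b=1$ if $\zeta(t/w-b)>0$ for some $t\in J$, and $\iota_b=0$ otherwise. At most $2k$ entries are nonzero. Write $G=G^\perp+y\iota$ with $G^\perp$ orthogonal to $\iota$. The term $y\iota$ adds $y$ to $g$ on $J$ and nothing on other clusters. It changes $g$ by at most $|y|$ on at most $4kw$ ordinary dates. As a function of $y$, $\Lambda$ is thus proportional to a normal density with precision at most
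\[
2k+k(1+\epsilon)^2+4kw\epsilon^2\le4k.
\]

The difference $\Pi_J^+-\Pi_J^-$ contains only products of an odd number of cosines. Expand it in complex exponentials. The moduli of the coefficients sum to at most $2(1+1/\omega)^k\le4$. Each frequency in $y$ is $\omega$ times a signed sum of an odd number of the $x_t$, $t\in J$. Each such $x_t$ is within $\epsilon$ of $\pm1$, so the frequency has modulus at least $\omega(1-k\epsilon)\ge\omega/2$. The normal characteristic function gives
\[
\Big|\int\Lambda\,(\Pi_J^+-\Pi_J^-)\,dy\Big|\le4e^{-\omega^2/(32k)}\int\Lambda\,dy\le4T^{-4}\int\Lambda\,dy.
\]
The factors of the other clusters are nonnegative and do not depend on $y$. Multiply by them and integrate over $G^\perp$ and $U$. One switch changes the unnormalized density by $O(T^{-4})$ in $L^1$. There are at most $T$ clusters, so the two laws merge.\qed

\section{Attaining the bounds}\label{ec-upper}
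\subsection{Forecasting by balanced bets}
Fix an equation $i$ and a run $I$ of $n$ consecutive dates. For each $j\ge1$, let $\mathcal N_j$ be a finite set of paths $\gamma:I\to\mathbb R^q$. Every admissible row of $t\mapsto\Gamma(t/T)$ must lie within $2^{-j}$ of some member, uniformly on $I$. Take $N_j\ge\max\{j,\log|\mathcal N_j|\}$. Sort dates by lag size:
\[
\mathcal T_k=\{t\in I:2^{k-1}\le\|X_t\|<2^k\},\qquad k\ge1.
\]

A bettor is a tuple $e=(j,k,l,\gamma)$ with $j,k,l\ge1$ and $\gamma\in\mathcal N_j$. Its initial capital is $W_e=2^{-j-k-l}/|\mathcal N_j|$, so total capital is one. Its stake is $\lambda_e=\min\{1/2,2^ln^{-1/2}\}$. Against a quote $y$ at date $t$, it takes the position
\[
\psi_{et}(y)=\one\{t\in\mathcal T_k\}\,\psi\big(2^{j-k}\{\gamma(t)'X_t-y\}\big),\qquad
\psi(x)=\sgn(x)\min\{1,(|x|-1)_+\}.
\]
The function $y\mapsto\sum_eW_e\lambda_e\psi_{et}(y)$ is continuous and nonincreasing. Its limit is positive at $-\infty$ and negative at $+\infty$. The forecast $\widehat\mu_{it}$ is its smallest zero. After observing $Y_{it}$, update
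\[
W_e\leftarrow W_e\{1+\lambda_e\psi_{et}(\widehat\mu_{it})\sgn(Y_{it}-\widehat\mu_{it})\}.
\]
Every capital stays positive, and the choice of forecast keeps their sum equal to one.

Write $\eta_t=\Gamma(t/T)X_t-\widehat\mu_t$ and $d_{it}=\min\{1,|\eta_{it}|/\sigma_{it}\}$. Both are $\G_{t-1}$-measurable.

\begin{lemma}[Forecast accuracy]\label{lem-forecast}
Under (A2) and (A3),
\[
\frac1n\sum_{t\in I}\E d_{it}^2\le C\sum_{j\ge1}\min\Big\{2^{-j\delta},\sqrt{2^{-j\delta}N_j/n}\Big\}.
\]
\end{lemma}
\begin{proof}
\textit{One bettor.} Put $n_k=n2^{-k\delta}$. Markov's inequality gives $\E|\mathcal T_k|\le Cn_k$. Fix $j\ge k$, and consider a bettor whose path is within $2^{-j}$ of the true row.

On $\mathcal T_k$, the argument of $\psi$ differs from $2^{j-k}\eta_{it}$ by at most one. The position is therefore zero or has the sign of $\eta_{it}$. It has modulus one when $|\eta_{it}|\ge3\cdot2^{k-j}$. Since $Y_{it}-\widehat\mu_{it}=\varepsilon_{it}+\eta_{it}$, symmetry and the density lower bound give
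\[
\sgn(\eta_{it})\,\E[\sgn(Y_{it}-\widehat\mu_{it})\mid\G_{t-1}]
=\Pr(|\varepsilon_{it}|<|\eta_{it}|\mid\G_{t-1})\ge c\,d_{it}.
\]
The bettor's final capital is at most one, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Taking expected logarithms yields
\[
c\,\lambda_e\,\E\sum_{t\in\mathcal T_k}d_{it}\one\{|\eta_{it}|\ge3\cdot2^{k-j}\}
\le C\lambda_e^2n_k+j+k+l+N_j.
\]

\textit{Choice of stake.} Take $l=\lceil\frac12\log_2(N_j2^{k\delta})\rceil$, so that $1\le l\le3N_j$. If $N_j\le n_k/16$, the stake lies between $\sqrt{N_j/n_k}$ and twice that value. Hence
\begin{equation}\label{eq-bet}
\E\sum_{t\in\mathcal T_k}d_{it}\one\{|\eta_{it}|\ge3\cdot2^{k-j}\}\le C\sqrt{n_kN_j}.
\end{equation}
If $N_j>n_k/16$, this follows directly from $\E|\mathcal T_k|\le Cn_k$.

\textit{Summation.} Let $\mathcal T_{kj}$ contain the dates of $\mathcal T_k$ for which $j$ is the smallest integer at least $k$ with $|\eta_{it}|\ge3\cdot2^{k-j}$. These sets cover all dates with $\eta_{it}\ne0$. On $\mathcal T_{kj}$ we have $d_{it}\le6\cdot2^{k-j}$. By \eqref{eq-bet},
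\begin{equation}\label{eq-shell}
\E\sum_{t\in\mathcal T_{kj}}d_{it}^2\le C\min\big\{4^{k-j}n_k,\;2^{k-j}\sqrt{n_kN_j}\big\}.
\end{equation}
Finally, $4^{k-j}n_k=n2^{-j\delta}2^{-(2-\delta)(j-k)}$. Since $\delta<2$, the sum over $k\le j$ is geometric.
\end{proof}

We use the covering bound of Kolmogorov and Tikhomirov (1959). On an interval of length $b\le1$, a $\beta$-H\"older ball has a uniform $\epsilon$-net of log-cardinality at most $C\{\log(2/\epsilon)+b\epsilon^{-1/\beta}\}$ for $0<\epsilon\le1$. The first term encodes one Taylor polynomial, and each further cell of length $\epsilon^{1/\beta}$ adds a constant.

Under (A1) we may thus take $N_j=C(j+2^{j/\beta}n/T)$. Lemma~\ref{lem-forecast} gives
\begin{equation}\label{eq-D}
\begin{aligned}
D:=\frac1n\sum_{t\in I}\sum_{i=1}^K\E d_{it}^2
&\le\frac C{\sqrt n}+C\sum_{j\ge1}\min\big\{2^{-j\delta},\;T^{-1/2}2^{j(1/\beta-\delta)/2}\big\}\\
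&\le C(n^{-1/2}+\rho_T).
\end{aligned}
\end{equation}
For the last step, the two terms in the minimum cross where $2^{-j\delta}=T^{-\kappa}$. The second term increases geometrically if $\beta\delta<1$, is constant if $\beta\delta=1$, and decreases geometrically if $\beta\delta>1$.

\subsection{From forecast errors to rank scatter}
Put $\widehat\varepsilon_t=Y_t-\widehat\mu_t=\varepsilon_t+\eta_t$. Split $I$ into an earlier half $I_1$ and a later half $I_2$. For $a=1,2$, let $\widehat P_a$ be the empirical law of the points $\pm\widehat\varepsilon_t$, $t\in I_a$, and let $\widehat F_a$ be its distribution function.

Let $\widehat s_i$ be $1.4826$ times the median of $|\widehat\varepsilon_{it}|$ over $I_1$. Using the $(i,j)$ margins, set
\[
\widehat\tau_{ij}=4\int\widehat F_2\,d\widehat P_1-1\quad(i\ne j),\qquad \widehat\tau_{ii}=1.
\]
Form $\widehat\Omega$ from these quantities as in Section~\ref{sec-model}.

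\begin{lemma}[Scatter accuracy]\label{lem-scatter}
Under (A2)--(A4), $\|\widehat\Omega-\Omega\|=O_p(n^{-1/2}+D)$ uniformly, provided $n^{-1/2}+D\to0$.
\end{lemma}
\begin{proof}
\textit{Distribution function.} Let $F$ be the distribution function of $P$. We claim that
\begin{equation}\label{eq-cdf}
\E|\widehat F_a(z)-F(z)|\le C(n^{-1/2}+D)
\end{equation}
for every $z\in(-\infty,\infty]^K$, including a random $z$ determined before $I_a$ begins.

Let $F_t$ be the distribution function of $\varepsilon_t$ given $\G_{t-1}$. By symmetry, the conditional mean of $\frac12(\one\{\widehat\varepsilon_t\le z\}+\one\{-\widehat\varepsilon_t\le z\})$ is $\frac12\{F_t(z-\eta_t)+F_t(z+\eta_t)\}$. By (A3), this differs from $F_t(z)$ by at most
\[
\min\Big\{1,\;C\sum_i\eta_{it}^2/\sigma_{it}^2\Big\}\le C\sum_id_{it}^2.
\]
Thus $\widehat F_a(z)-|I_a|^{-1}\sum_{t\in I_a}\one\{\varepsilon_t\le z\}$ is an average of bounded martingale differences plus a term of expected modulus at most $CD$.

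Next put $\xi_t=\one\{\varepsilon_t\le z\}-F(z)$. For $s<t$ in $I_a$, conditioning on $\G_s$ gives $|\E\xi_s\xi_t|\le\E\|\mathcal L(\varepsilon_t\mid\G_s)-P\|_{\rm TV}$. By (A4), the average of the $\xi_t$ has second moment at most $C/n$. This proves \eqref{eq-cdf}.

\textit{Scales.} Each marginal has median zero and density at most $M$. With (A2), this confines its MAD to a fixed interval $[c,C]$.

By (A3), $\Pr(|\varepsilon_{it}|\ge\sigma_{it}\mid\G_{t-1})\ge c$. Hence $\E\sigma_{it}^\delta\le C$, and Jensen's inequality gives $\E\sigma_{it}^{-1}\ge c$. The marginal density at $x$ is at least $c\,e^{-Mx^2}\E\sigma_{it}^{-1}$, so it is bounded below near the MAD.

For $x\ge0$, the proportion of dates in $I_1$ with $|\widehat\varepsilon_{it}|\le x$ is $2\widehat F_{1,i}(x)-1$, where $\widehat F_{1,i}$ is the $i$th margin. Apply \eqref{eq-cdf} and Markov's inequality on both sides of the MAD. For $0<x\le c$,
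\[
\Pr(|\widehat s_i-s_i|>x)\le C(n^{-1/2}+D)/x.
\]

\textit{Ranks.} Work with the $(i,j)$ margins, for which $\tau_{ij}=4\int F\,dP-1$. Both $\widehat P_1$ and $P$ are centrally symmetric. Fubini's theorem therefore gives
\[
\tfrac14(\widehat\tau_{ij}-\tau_{ij})=\int(\widehat F_2-F)\,d\widehat P_1+\int(\widehat F_1-F)(-z)\,dP(z).
\]
The atoms of $\widehat P_1$ are determined before $I_2$ begins, so \eqref{eq-cdf} bounds the expected modulus of both terms. The sine map is Lipschitz, and projection onto the convex set of correlation matrices is nonexpansive. The lemma follows.
\end{proof}

\subsection{Local dynamics}
Use the $m=\lceil T^{2\beta/(2\beta+1)}\rceil$ dates ending at $\lfloor uT\rfloor$. Put $z_t=(t-uT)/m\in[-1,0]$, $\ell=\lceil\beta\rceil-1$ and $R_t=(1,z_t,\ldots,z_t^\ell)'\otimes X_t$. For each equation, minimize the convex function
\[
Q(\theta)=\frac1m\sum_t\|X_t\|^{-2}\log\cosh(Y_{it}-\theta'R_t).
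\]
The first $q$ coordinates of a minimizer form row $i$ of $\widehat\Gamma(u)$.

\begin{lemma}[Coefficient accuracy]\label{lem-coef}
Under (A1)--(A3), $\|\widehat\Gamma(u)-\Gamma(u)\|=O_p(T^{-\beta/(2\beta+1)})$ uniformly.
\end{lemma}
\begin{proof}
\textit{Gradient.} Let $\theta_0$ contain the scaled Taylor coefficients of the true row at $u$. Then $Y_{it}-\theta_0'R_t$ differs from $\varepsilon_{it}$ by at most $C(m/T)^\beta\|X_t\|$. The score $\tanh$ is odd, bounded and Lipschitz, and $\|R_t\|\le C\|X_t\|$. The gradient is thus an average of bounded martingale differences plus a term of size $O((m/T)^\beta)$. Hence $\E\|\nabla Q(\theta_0)\|\le CT^{-\beta/(2\beta+1)}$.

\textit{Design.} Cut the window into groups of $qp$ consecutive dates, ignoring any remainder. In each group select $q$ dates $t_1,\ldots,t_q$ spaced $p$ apart. Their lags consist of $qp$ distinct consecutive observations, whose joint density is at most $M^{qp}$ by (A3). The determinant of $(X_{t_1},\ldots,X_{t_q})$ is a nonzero polynomial in these observations.

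Call the group good if this determinant has modulus at least $1/b$, and if $\|X_t\|\le b$ and $|\varepsilon_{it}|\le b$ on the selected dates. By (A2) and the density bound, the probability of a bad group tends to zero uniformly as $b\to\infty$. By Markov's inequality, a large fixed $b$ makes at least half the groups good with probability as near one as desired.

\textit{Curvature.} Identify a unit vector $\vartheta$ with the vector polynomial for which $\vartheta'R_t=\vartheta(z_t)'X_t$. Suppose $\|\theta-\theta_0\|\le1$. On the selected dates of a good group, the residuals are bounded and $\sum X_tX_t'\succeq c_bI$. That group contributes at least $c_b\|\vartheta(z_{t_1})\|^2-O(1/m)$ to $m\,\vartheta'\nabla^2Q(\theta)\vartheta$.

By compactness of the unit sphere, there is $c>0$ such that $\{z\in[-1,0]:\|\vartheta(z)\|<c\}$ has length at most $1/8$ for every $\vartheta$. This set consists of at most $\ell+1$ intervals. For large $m$ it contains $z_{t_1}$ for at most a quarter of the groups.

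Hence $\nabla^2Q\succeq c_b'I$ on the unit ball around $\theta_0$. By convexity, every minimizer lies within $2\|\nabla Q(\theta_0)\|/c_b'$ of $\theta_0$ once this distance is below one.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm-upper} and Corollary~\ref{cor-rates}}
\textit{Upper bounds.} Take $I=\{1,\ldots,T\}$. Equation~\eqref{eq-D} and Lemma~\ref{lem-scatter} give the scatter rate.

Substitute $\widehat\Gamma(u)$ and $\widehat\Omega$ into the table. Propagation is polynomial in the coefficients, and the denominator of row $i$ is at least $s_i^r$. The table is therefore Lipschitz where coefficients are bounded and scales lie in $[c,C]$. By Lemma~\ref{lem-coef}, its error is $O_p(T^{-\beta/(2\beta+1)}+\rho_T)$, which is the stated rate.

\textit{Classical lower bounds.} Le Cam's two-point argument gives a lower bound equal to the distance between the targets of any two systems whose Kullback--Leibler divergence stays bounded.

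For rank scatter, compare iid Gaussian data with first variance $1$ and $1+T^{-1/2}$. This gives $T^{-1/2}$. For the table, use Section~\ref{ec-channel} without crises. Compare $A=1$ with $A(v)=1+b^\beta\zeta((v-u)/b)$, where $b=T^{-1/(2\beta+1)}$. The divergence is $O(Tb^{2\beta+1})=O(1)$, and the shares at $u$ differ by at least $cb^\beta$.

\textit{Heavy-tail lower bounds.} An estimator with error below half the separation in Theorem~\ref{thm-lower} would distinguish the two priors. Its worst-case probability of a larger error is therefore at least $\frac12-o(1)$. So $\Delta_T$ is a lower bound for rank scatter when $\beta\delta<1$.

For the table this bound is needed only when $\kappa<\beta/(2\beta+1)$, that is, when $\delta<1/(\beta+1)$. Then $\beta\delta<1$ and $\delta<1$, so the separation of external shares applies. Comparing the lower and upper bounds proves the corollary.\qed

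\section{Restricted systems and local estimators}\label{ec-more}
\subsection{Proof of Proposition~\ref{prop-restricted}}
\textit{Constant coefficients.} Use nets of constant paths, so that $N_j=Cj$. Lemma~\ref{lem-forecast} gives $D=O(T^{-1/2})$, and Lemma~\ref{lem-scatter} applies.

\textit{Independent innovations.} Keep the forecasts of Theorem~\ref{thm-upper}. In $\widehat P_a$ and in the medians, give date $t$ a weight proportional to $\|X_t\|^{-2}$. On $\mathcal T_k$ this is at most $4^{1-k}$. Since $\beta>1/2$, \eqref{eq-shell} gives
\[
\E\sum_t\|X_t\|^{-2}d_{it}^2\le C\sum_{k\ge1}4^{-k}\sum_{j\ge k}2^{k-j}\sqrt{T2^{j/\beta}}\le C\sqrt T.
\]
Let $\Sigma_a=\sum_{t\in I_a}\|X_t\|^{-2}$. The weights are predictable, and now $F_t=F$. The martingale decomposition in Lemma~\ref{lem-scatter} therefore yields $\E[\Sigma_a|\widehat F_a(z)-F(z)|]\le C\sqrt T$.

By (A2) and Markov's inequality, $T/\Sigma_a=O_p(1)$. On the event that both $\Sigma_a\ge cT$, each date has mass $O(1/T)$ in $\widehat P_1$. The scale and rank steps of Lemma~\ref{lem-scatter} then give error $O_p(T^{-1/2})$.\qed

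\subsection{Proof of Proposition~\ref{prop-local}}
Take $I$ to be the window of Lemma~\ref{lem-coef}, so that $n=m$. Lemmas~\ref{lem-forecast} and~\ref{lem-coef} do not use (A4). In Lemma~\ref{lem-scatter}, let $P=P_{\lfloor uT\rfloor}$ and center $\xi_t$ at the distribution function of $P_t$. This adds at most $M(m/T)^\beta$ to \eqref{eq-cdf} and changes nothing else. By \eqref{eq-D}, both errors are $O_p(m^{-1/2}+(m/T)^\beta+\rho_T)$, which is the stated rate.\qed

\subsection{Proof of Proposition~\ref{prop-single}}
Put $m_0=T^{2\delta/(1+2\delta)}\log T$. The claimed lower bound is $m_0^{-1/2}$.

\textit{Short windows.} If $m<m_0$, the estimator uses $O(m_0)$ observations. Compare iid Gaussian data with first variance $1$ and $1+m_0^{-1/2}$. The two-point argument gives the claim.

\textit{Long windows.} If $m\ge m_0$, use Section~\ref{ec-channel} with $f=\phi$, $A(v)=v$, $L=T/m$ and iid crises of probability $\alpha=L^{-\delta}/2$. The innovations are iid, the system lies in $\mathcal P$, and the true MAD is $z_0$.

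Fix a coefficient vector $\theta$, whose intercept absorbs the centering of the MAD. Let $\theta^*$ be its coefficient on $Y_{2,t-1}$. Given the past, $Y_{1t}-\theta'X_t$ is a shifted standard normal. The shift depends on $S_{t-1}$ only through the term $(t/T-\theta^*)LB_{t-1}S_{t-1}$.

On at least half the window, $|t/T-\theta^*|L\ge1/8$. On those dates, with probability at least $\alpha/2$, the shift has modulus at least $1/8$. No shift increases the normal probability of a centered interval. Hence, for small constants $c_1,c_2>0$ and every $\theta$,
\[
\frac1m\sum_t\Pr(|Y_{1t}-\theta'X_t|\le z_0+c_1\alpha)\le\tfrac12-c_2\alpha.
\]

The events in this display form a Vapnik--Chervonenkis class indexed by $\theta$. For $m$ independent observations, identically distributed or not, empirical proportions over such a class deviate uniformly from their means by $O_p(m^{-1/2})$. The same holds here, because $(Y_{1t},X_t)$ splits into $p+2$ subsequences, each with independent terms. Deletion changes the proportions by $O(\sqrt{(\log m)/m})$.

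Both errors are $o_p(\alpha)$, since $\alpha\sqrt m\ge\frac12(\log T)^{1/2+\delta}$. With probability tending to one, the reported MAD therefore exceeds $z_0+c_1\alpha$, whatever coefficients were fitted and whichever dates were deleted. Finally, $\alpha\ge\frac12(m_0/T)^\delta\ge c\,m_0^{-1/2}$.\qed

\end{document}
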